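# A MORSE LEMMA IN NONLINEAR PROGRAMMING BASED ON SECOND-ORDER EPI-DERIVATIVES

Claude

*Autonomous unpublished manuscript*

Finite-dimensional composite problems with $\mathscr C^2$ data and a convex, piecewise linear-quadratic outer function are studied at a stationary point satisfying the basic constraint qualification. The second-order epi-derivative of the essential objective is shown to determine the local topological type of the problem, provided that this epi-derivative has no stationary point but the origin. Once equality constraints are eliminated, a level-preserving homeomorphism carries the epigraph locally onto that of $\operatorname{dist}^2(\xi,K)-\varepsilon|\xi|^2$, where $K$ is the cone of directions in which the second-order sufficient condition fails. Linear independence, strict complementarity and uniqueness of multipliers are not needed. The proviso is also necessary for second-order data to determine the type. Morse relations for compact nondegenerate problems follow, as does a determinacy theorem of higher order under a Łojasiewicz inequality.

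**1. Introduction.** At a stationary point of a smooth function, second derivatives do two jobs. They give conditions for optimality. By the lemma of Morse they also describe the function completely, up to a change of variables, when the Hessian is nonsingular.

Rockafellar [23] carried the first job over to nonlinear programming. He wrote a problem as the minimization of an extended-real-valued function

$$f(x)=g(F(x)),\tag{1.1}$$

where $F$ is of class $\mathscr C^2$ and $g$ is convex and piecewise linear-quadratic. Under a basic constraint qualification of Mangasarian–Fromovitz type, he obtained necessary and sufficient conditions from the sign of the second-order epi-derivative $f''$. His case for this derivative was that it approximates the epigraph geometrically. It is natural to ask how much of the geometry it retains, and whether it can do the second job too.

The Morse lemma of Jongen, Jonker and Twilt [10] assumes linearly independent active gradients, strict complementarity and a nonsingular reduced Hessian. Its counterparts for other structures, such as [1] and [14], assume conditions of the same kind and reduce the problem to a smooth one on an active manifold. This excludes the situations that [23] was designed for, in which the critical cone is not a subspace and the multiplier must vary with the direction. In those situations a quadratic normal form need not exist.

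We show that there is a normal form nonetheless. Call a stationary point $\bar x$ *nondegenerate* if $f''$ has no stationary point other than $0$, and let

$$K=\{\xi\mid f''(\xi)\le 0\}.$$

Suppose the basic constraint qualification holds, $\bar x$ is nondegenerate, and the equality constraints have been eliminated. Then for small $\varepsilon>0$ the epigraph of $f$ is carried locally, by a homeomorphism that preserves heights, onto the epigraph of

$$f(\bar x)+\operatorname{dist}^2(\xi,K)-\varepsilon|\xi|^2.\tag{1.2}$$

If $f$ is finite near $\bar x$, an ordinary continuous change of variables turns $f$ into (1.2). When $K$ is a subspace, (1.2) is the classical normal form. The case $K=\{0\}$ is the sufficient condition of [23].

Two further results show that both the derivative and the notion of nondegeneracy are the right ones. In the same setting, two nondegenerate functions have the same $f''$ exactly when their epigraphs correspond under such a homeomorphism that is tangent to the identity (Theorem 3.5). At a degenerate point, on the other hand, the topological type can always be changed without changing the data up to second order (Theorem 5.1).

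In §2 we prove, for a class of functions wider than (1.1) and without any nondegeneracy, that a function has the same local type as its Moreau envelope. The normal form is derived in §3. It is applied in §4 to the models of [23], and global Morse relations are deduced. Degenerate points are the subject of §5.

**2. Abstract equivalence of epigraphs.** In this section $f:\mathbf R^n\to\mathbf R\cup\{\infty\}$ is lower semicontinuous and $E$ is its epigraph. We write $N_E(p)$ for the limiting normal cone [24], whose graph is closed. Its elements have the form $(v,-\beta)$ with $\beta\ge0$, and $v\in\partial f(z)$ means that $(v,-1)\in N_E(z,f(z))$. A point $z$ is *stationary* if $0\in\partial f(z)$. The point under study is placed at the origin, with $f(0)=0$. For $p=(x,\alpha)\in\mathbf R^n\times\mathbf R$ we put

$$\|p\|=|x|+|\alpha|^{1/2}.$$

DEFINITION 2.1. The function $f$ is *admissible* at $0$ if the following two conditions hold.

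(A1) There are $\rho\ge1$ and $\delta>0$ such that

$$v\cdot(z'-z)-\beta(\zeta'-\zeta)\le\tfrac12\rho\,(\beta+|v|)\,|z'-z|^2\tag{2.1}$$

whenever $(z,\zeta),(z',\zeta')\in E$, $|z|\le\delta$, $|z'|\le\delta$ and $(v,-\beta)\in N_E(z,\zeta)$.

(A2) The cone $N_E(0,0)$ contains no line.

Condition (A1) is an epigraphical form of Poliquin's primal-lower-nice property [18]. It makes every normal a proximal normal, so the cones $N_E(z,\zeta)$ with $|z|<\delta$ are convex. Condition (A2) rules out equality constraints, which will be restored in §4. Finite weakly convex functions are admissible.

Admissibility survives the addition of a $\mathscr C^2$ function $q$, since the normals become $(v+\beta\nabla q(z),-\beta)$. The new constant can be taken to be $\rho(1+\sup|\nabla q|)+\sup|\nabla^2q|$, the suprema being over the ball of radius $\delta$.

DEFINITION 2.2. Sets $A,B\subset\mathbf R^n\times\mathbf R$ are *equivalent* if there is a homeomorphism

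$$\Phi(x,\alpha)=(\Phi_\alpha(x),\alpha)$$

between neighborhoods of the origin, with $\Phi(0)=0$, such that $\Phi(p)\in A$ if and only if $p\in B$. They are *tangentially equivalent* if in addition $|\Phi(p)-p|=o(\|p\|)$. The same terms are applied to functions through their epigraphs.

Both are equivalence relations. If two equivalent functions $f$ and $\tilde f$ are finite and continuous near $0$, then $\Phi$ maps one graph onto the other. Hence $\Psi(x)=\Phi_{\tilde f(x)}(x)$ is a local homeomorphism with

$$f(\Psi(x))=\tilde f(x).\tag{2.2}$$

We shall compare $f$ with its localized Moreau envelopes

$$e_\mu(x)=\min_{|z|\le\delta}\Big\{f(z)+\frac{|z-x|^2}{2\mu}\Big\}.\tag{2.3}$$

The next facts are essentially those of Poliquin and Rockafellar [19]. We need them on a neighborhood that does not depend on $\mu$. Put $\lambda_0=1/(4\rho)$ and $\delta_0=\min\{\delta/3,\,1/(16\rho)\}$.

LEMMA 2.3. *Suppose (A1) holds and $0$ is stationary. For $0<\mu\le\lambda_0$ and $|x|<\delta_0$, the minimum in (2.3) is attained at a unique point $z=P_\mu(x)$. The vector $w_\mu(x)=(x-z)/\mu$ belongs to $\partial f(z)$, and*

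$$f(z')+\frac{|z'-x|^2}{2\mu}\ge e_\mu(x)+\frac{|z'-z|^2}{4\mu}\qquad\text{for }|z'|\le\delta.\tag{2.4}$$

*The mapping $P_\mu$ is Lipschitz with modulus $2$, and its fixed points are the stationary points of $f$. The function $e_\mu(x)$ is $\mathscr C^1$ in $(\mu,x)$, with*

$$\nabla_xe_\mu=w_\mu,\qquad \partial e_\mu/\partial\mu=-\tfrac12|w_\mu|^2,\tag{2.5}$$

*and $e_\mu(x)\uparrow f(x)$ as $\mu\downarrow0$. Finally, if $v\in\partial f(z)$ with $|v|\le1$, $|z|\le\delta$ and $|z+\mu v|<\delta_0$, then $z=P_\mu(z+\mu v)$.*

PROOF. By (2.1), $f(z)\ge-\frac12\rho|z|^2$. Comparing a minimizer $z$ with $0$ gives $(1-\mu\rho)|z|^2\le2z\cdot x$, so $|z|\le3|x|<\delta$. Therefore $w=(x-z)/\mu\in\partial f(z)$, and

$$\mu\rho(1+|w|)\le\mu\rho+4\rho|x|\le\tfrac12.$$

Add $|z'-x|^2/2\mu$ to the lower bound for $f(z')$ that (2.1) gives for the normal $(w,-1)$. The result is (2.4), which implies uniqueness. The same calculation proves the last assertion, and with it the description of the fixed points.

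Adding two instances of (2.4) gives $|z-z'|^2\le2(z-z')\cdot(x-x')$ for $z=P_\mu(x)$ and $z'=P_\mu(x')$. This is the Lipschitz property. Uniqueness and compactness make the minimizer continuous in $(\mu,x)$, and (2.5) follows. The limit as $\mu\downarrow0$ comes from lower semicontinuity. ∎

In particular $|P_\mu(x)|\le2|x|$ and $|w_\mu(x)|\le3|x|/\mu$.

The mapping $P_\mu$ is usually not one-to-one, so it cannot serve as a change of variables. We slide along horizontal trajectories instead. Say that $\omega\in\mathbf R^n$ *points into* a closed set $A$ at $p$ if $p'+t\omega'\in A$ for all $p'\in A$ near $p$, all $\omega'$ near $(\omega,0)$ and all small $t\ge0$.

LEMMA 2.4. *Let $W$ be an open neighborhood of the origin in $\mathbf R^n\times\mathbf R$. Let $Z,A,B$ be closed in $W$, with $0\in Z\subset A\cap B$. Put*

$$\Omega=W\setminus Z,\qquad r(p)=\inf_{p'\in Z}\|p-p'\|,\qquad \Sigma=\big(\Omega\cap(A\cup B)\big)\setminus\operatorname{int}(A\cap B).$$

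*Let $V:\Omega\to\mathbf R^n$ be smooth and nonzero on $\Sigma$. Suppose that $V$ points into $A$ at the boundary points of $A$ in $\Omega$, and likewise for $B$. Suppose there is a constant $\ell_0$ such that every arc $\Gamma\subset\Sigma$ of a trajectory of $\dot p=(V(p),0)$ satisfies*

$$\ell(\Gamma):=\int_\Gamma\frac{ds}{r}\le \ell_0,$$

*where $s$ is arc length. Then $A$ and $B$ are equivalent. If $Z=\{0\}$ and $\ell(\Gamma)\to0$ as $\sup_{p\in\Gamma}\|p\|\to0$, they are tangentially equivalent.*

PROOF. Let $\Delta(p)$ be the smaller of $1$ and the Euclidean distance from $p$ to the complement of $\Omega$. Then $\Delta\le r$. After multiplying $V$ by a positive smooth function, we may assume $|V|\le\Delta^2/4$. The flow $\varphi_t$ then exists on $\Omega$ for all $t$, and in time at most $1$ it moves $p$ by at most $r(p)^2$.

A trajectory through a boundary point of $A$ lies in $\operatorname{int}A$ immediately afterward and outside $A$ immediately before. Hence there is $a(p)\in[-\infty,\infty]$ such that

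$$\varphi_t(p)\in A\iff t\ge a(p),\qquad\varphi_t(p)\in\operatorname{int}A\iff t>a(p).$$

These relations show that $a$ is continuous and that $a(\varphi_t(p))=a(p)-t$. Define $b$ from $B$ in the same way. The trajectory is in $\Sigma$ exactly for $t$ between $a$ and $b$.

If $a(p)$ and $b(p)$ are finite, let $\theta$ be the increasing homeomorphism of $\mathbf R$ that sends $b$ to $a$, is the identity outside

$$I=[\min(a,b)-1,\ \max(a,b)+1],$$

and is affine on each of the two parts into which $b$ divides $I$. Put $\Phi(p)=\varphi_{\theta(0)}(p)$. If $a(p)$ and $b(p)$ both exceed $1$, or are both less than $-1$, put $\Phi(p)=p$.

These definitions are made on open sets and agree on the overlaps. In the finite case $\Phi(\varphi_t(p))=\varphi_{\theta(t)}(p)$. So $\Phi$ is a homeomorphism of the union $\Omega'$ of these open sets, its inverse being obtained by exchanging $a$ and $b$. It preserves heights, and $\Phi(p)\in A$ if and only if $p\in B$.

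Now let $p\in\Omega$ be near the origin, and suppose the second definition does not apply to it. Then $p'=\varphi_t(p)\in\Sigma$ for some $|t|\le1$. Let $\Gamma$ be the whole part of this trajectory that lies in $\Sigma$. Since $|dr/ds|\le1$, the value of $r$ on $\Gamma$ stays within a factor $e^{\ell_0}$ of $r(p')$, and the length of $\Gamma$ is at most $e^{\ell_0}\ell(\Gamma)r(p')$. Thus $\Gamma$ lies in a compact subset of $\Sigma$, where $|V|$ is bounded away from $0$. It is therefore traversed in finite time, and $p\in\Omega'$. Moreover

$$|\Phi^{\pm1}(p)-p|\le \text{const}\cdot\big(\ell(\Gamma)\,r(p)+r(p)^2\big).$$

Near the origin, then, $\Phi$ and $\Phi^{-1}$ extend continuously by the identity on $Z$. The same estimate gives the tangential assertion. ∎

Suppose now that $f$ is admissible and stationary at $0$. Let $W\subset\{|x|<\delta_0\}$ be any open neighborhood of the origin so small that $N_E(p)$ contains no line for $p\in E\cap W$. Put

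$$Z=\{p\in E\cap W\mid(0,-1)\in N_E(p)\},\qquad\Omega=W\setminus Z.$$

The set $Z$ is closed in $W$. By (2.1) it consists of the pairs $(z,f(z))\in W$ with $z$ stationary.

At a boundary point $p$ of $E$ in $\Omega$, the convex hull of the unit vectors in $N_E(p)$ is compact and misses the vertical axis. Separation gives a unit vector $\omega\in\mathbf R^n$ with

$$v\cdot\omega<0\quad\text{for every nonzero }(v,-\beta)\in N_E(p).\tag{2.6}$$

The same $\omega$ satisfies (2.6) at nearby boundary points. By a theorem of Rockafellar [21] (see also [24, Theorem 6.36]), any $\omega$ satisfying (2.6) points into $E$ at $p$. Moreover $E$ is then locally the region on one side of a Lipschitz graph taken in the direction $(\omega,0)$.

THEOREM 2.5. *Let $f$ be admissible and stationary at $0$. Then $f$ is equivalent to $e_\lambda$ for every $\lambda\in(0,\lambda_0)$.*

*More generally, let $\sigma:\Omega\to(0,\lambda_0)$ be a $\mathscr C^1$ function with $3|x|\,|\nabla_x\sigma|\le\sigma$, and put $G(p)=e_{\sigma(p)}(x)-\alpha$. Then $E$ is equivalent to*

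$$E_\sigma=Z\cup\{p\in\Omega\mid G(p)\le0\}.$$

*The equivalence is tangential if $Z=\{0\}$ and $\sigma(p)\to0$ as $p\to0$.*

PROOF. The first assertion is the case $\sigma\equiv\lambda$ of the second. We apply Lemma 2.4 with $A=E\cap W$ and $B=E_\sigma$.

*Step 1: the region between the two sets.* By Lemma 2.3,

$$e_\mu(x)<\alpha\quad\text{for all }(x,\alpha)\in E\cap\Omega\text{ and all }\mu\in(0,\lambda_0].\tag{2.7}$$

On the open set where $e_{\lambda_0}(x)<\alpha<f(x)$, the point $x$ is not stationary. By (2.5), the equation $e_\mu(x)=\alpha$ defines there a $\mathscr C^1$ function $\mu=\mu(p)$. Write $z=P_\mu(x)$ and $w=w_\mu(x)\ne0$ for this value of $\mu$. Then

$$\nabla_x\mu=2w/|w|^2,\qquad \alpha-f(z)=\tfrac12\mu|w|^2=\tfrac12|w|\,|x-z|.\tag{2.8}$$

The set $\Sigma$ consists of the boundary points of $E$ in $\Omega$ and the points with $\mu(p)\le\sigma(p)$. Where $G=0$ one has $\mu=\sigma$, and

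$$|\nabla_xG-w|=\tfrac12|w|^2|\nabla_x\sigma|\le\tfrac12|w|.\tag{2.9}$$

*Step 2: the vector field.* We ask that

(i) $V(p)$ satisfy (2.6) at the boundary points of $E$ in $\Omega$;

(ii) $-V\cdot w>\mu^{1/4}|V|\,|w|$ on $\Sigma\setminus E$;

(iii) $V\cdot\nabla_xG<0$ where $G=0$.

At each point these requirements define a convex set of vectors. By a partition of unity it suffices to meet them near each $p_0\in\Omega$ with a constant vector. If $p_0\notin\Sigma$, nothing is required nearby. If $p_0\in\Sigma\setminus E$, the value of $-w$ at $p_0$ works, by (2.9) and the fact that $\mu<1$.

Let $p_0=(x_0,\alpha_0)$ be a boundary point of $E$, and take $\omega$ from (2.6). Near $p_0$, requirement (i) holds, and (iii) is void by (2.7). To check (ii), consider points $p_j\to p_0$ in $\Sigma\setminus E$. By (2.7) and the continuity of each $e_\mu$, we have $\mu_j\to0$. Hence $|x_j-z_j|^2=2\mu_j(\alpha_j-f(z_j))\to0$. For $(z',\zeta')\in E$ with $|z'|\le\delta$, relations (2.1) and (2.8) give

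$$w_j\cdot(z'-z_j)-(\zeta'-\alpha_j)-\tfrac12|w_j|\,|x_j-z_j|\le\tfrac12\rho(1+|w_j|)|z'-z_j|^2.$$

Divide by $|(w_j,-1)|$ and pass to the limit. Every cluster point of the normalized vectors $(w_j,-1)$ is seen to be a unit normal to $E$ at $p_0$. So (2.6) yields $\limsup\omega\cdot w_j/|w_j|<0$. Since $\mu_j\to0$, requirement (ii) holds for $\omega$ near $p_0$.

*Step 3: the length of trajectories.* Let $p\in\Sigma\setminus E$ and $(\bar z,\bar\zeta)\in Z$. Then $|z-\bar z|\le2|x-\bar z|$, so (2.1) gives $f(z)\ge\bar\zeta-2\rho|x-\bar z|^2$. By (2.8),

$$\mu|w|^2\le2|\alpha-\bar\zeta|+4\rho|x-\bar z|^2.$$

Taking the infimum over $Z$, we get $\mu|w|^2\le4\rho\,r^2$.

An arc $\Gamma\subset\Sigma$ meets $E$ at most in its last point. Along the rest of it, (ii) and (2.8) give

$$-\frac{d\mu}{ds}\ge\frac{2\mu^{1/4}}{|w|}\ge\frac{\mu^{3/4}}{\sqrt\rho\;r}.$$

Therefore $\ell(\Gamma)\le4\sqrt\rho\,(\sup_\Gamma\sigma)^{1/4}$. Both conclusions follow from Lemma 2.4. ∎

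Sliding along a transversal field is a known way of smoothing a rough domain; see Ball and Zarnescu [2] and, for feasible sets, Guddat, Jongen and Rückmann [9]. The difficulty here is that the field must be horizontal, and its angle of entry into $E$ can tend to zero near $Z$. Requirement (ii) permits this while keeping the trajectories short.

For functions with Lipschitz gradients we can use the classical argument of Kuiper [12] and Kuo [13].

LEMMA 2.6. *Let $u_0,u_1$ be continuous near $0$, vanish at $0$, and have locally Lipschitz gradients away from $0$. Put $u_s=(1-s)u_0+su_1$. Suppose that for some constant $\kappa$,*

$$\nabla u_s(x)\ne0\quad\text{and}\quad|u_1(x)-u_0(x)|\le \kappa|x|\,|\nabla u_s(x)|$$

*for all small $x\ne0$ and all $s\in[0,1]$. Then $u_1\circ\Psi=u_0$ for a local homeomorphism $\Psi$ fixing $0$.*

PROOF. The right side of $dx/ds=-(u_1-u_0)\nabla u_s/|\nabla u_s|^2$ is locally Lipschitz away from $0$ and is bounded by $\kappa|x|$. Solutions starting near $0$, but not at $0$, therefore exist on $[0,1]$ in either direction of time, and $|x|$ changes along them by a factor of at most $e^\kappa$. They keep $u_s(x(s))$ constant. Take $\Psi(x(0))=x(1)$ and $\Psi(0)=0$. ∎

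**3. Normal form and the main theorem.** Let $0$ be stationary for $f$. We say that $f$ *has a second-order epi-derivative* there if the functions $f(t\xi)/\frac12t^2$ epiconverge as $t\downarrow0$. The limit, written $f''_{0,0}$ in [23], is denoted here by $f''$. We put

$$h=\tfrac12f'',\qquad K=\{\xi\mid h(\xi)\le0\},\qquad d_K(\xi)=\operatorname{dist}(\xi,K).$$

The function $h$ is lower semicontinuous and positively homogeneous of degree $2$. Under (A1) it satisfies $h(0)=0$ and $h\ge-\frac12\rho|\cdot|^2$. Its Moreau envelope, taken over all of $\mathbf R^n$, is denoted by $h_\mu$.

DEFINITION 3.1. The stationary point is *nondegenerate* if $0\in\partial h(\xi)$ only for $\xi=0$.

For a $\mathscr C^2$ function this says that the Hessian is nonsingular. The next proposition is again close to results in [19].

PROPOSITION 3.2. *Suppose (A1) holds, $0$ is stationary and $f''$ exists. Then $h+\frac12\rho|\cdot|^2$ is convex, and as $x\to0$,*

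$$e_\mu(x)=h_\mu(x)+o(|x|^2),\qquad\nabla e_\mu(x)=\nabla h_\mu(x)+o(|x|),\tag{3.1}$$

*uniformly for $\mu$ in compact subsets of $(0,\lambda_0]$.*

PROOF. Let $t_j\downarrow0$, $\xi_j\to\xi$ and $\mu_j\to\mu>0$. The points $z_j=P_{\mu_j}(t_j\xi_j)/t_j$ are bounded. They minimize $f(t_j\,\cdot)/t_j^2+|\cdot-\xi_j|^2/2\mu_j$ over balls that exhaust $\mathbf R^n$. By epiconvergence the minimum values tend to $h_\mu(\xi)$, and every cluster point $z$ of the $z_j$ attains that value. With $w=(\xi-z)/\mu$, the rescaled inequality (2.1) becomes in the limit

$$h(z')\ge h(z)+w\cdot(z'-z)-\tfrac12\rho|z'-z|^2\quad\text{for all }z'.\tag{3.2}$$

Suppose $\xi=(1-\theta)\xi'+\theta\xi''$ with $0<\theta<1$. Averaging (3.2) for $z'=\xi'$ and $z'=\xi''$ gives

$$(1-\theta)h(\xi')+\theta h(\xi'')\ge h_\mu(\xi)-\tfrac12\rho\,\theta(1-\theta)|\xi'-\xi''|^2.$$

Letting $\mu\downarrow0$ proves the convexity. It follows that $z$ is unique, that $w=\nabla h_\mu(\xi)$, and that the conclusions of Lemma 2.3 hold for $h$ on all of $\mathbf R^n$. The convergence just obtained, applied to unit vectors $\xi_j$, is (3.1). ∎

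The graph of $\partial h$ is thus a closed cone. Nondegeneracy therefore gives a constant $c>0$ with

$$|v|\ge c|\xi|\quad\text{whenever }v\in\partial h(\xi).\tag{3.3}$$

For $w=\nabla h_\mu(\xi)$ this yields $|w|\ge c(|\xi|-\mu|w|)$. Euler's identity gives $2h_\mu(\xi)=w\cdot\xi$. Hence there is $c_0>0$, independent of $\mu\in(0,\lambda_0]$, with

$$|\nabla h_\mu(\xi)|\ge c_0\big(|\xi|+|h_\mu(\xi)|^{1/2}\big).\tag{3.4}$$

By (3.1), a nondegenerate stationary point is isolated.

PROPOSITION 3.3. *In the setting of Proposition 3.2, suppose $0$ is nondegenerate. Put $c_1=2c/9$ and $d_0=\min\{1/4,\ c_1/4\rho\}$. Then*

$$\max\{h(\xi),0\}\ge c_1|\xi|\,d_K(\xi)\quad\text{for all }\xi.\tag{3.5}$$

*On the open cone $U=\{\xi\mid d_K(\xi)<d_0|\xi|\}$, the nearest point $\pi(\xi)$ of $K$ is unique and is a Lipschitz function of $\xi$. Consequently $d_K^2$ has the Lipschitz gradient $2(\xi-\pi(\xi))$ on $U$.*

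PROOF. For (3.5) we may assume $0<h(\xi)<\infty$. Let $z$ minimize $\max\{h,0\}+\kappa|\cdot-\xi|$, where $\kappa=c|\xi|/3$. Then $\kappa|z-\xi|\le h(\xi)$. If $z\in K$, then $|z-\xi|\ge d_K(\xi)$. Otherwise $h$ has a subgradient at $z$ of norm at most $\kappa$. In that case (3.3) gives $|z|\le|\xi|/3$, and $|z-\xi|\ge\frac23|\xi|\ge\frac23d_K(\xi)$. Either way (3.5) follows.

Let $\eta$ be a nearest point of $K$ to $\xi\in U$, and put $d=|\xi-\eta|$. Since $K$ is a cone, $|\eta|^2=|\xi|^2-d^2$, so $d/|\eta|\le2d_0$. For $\eta^*\in K$ and $\eta_t=\eta+t(\eta^*-\eta)$, Proposition 3.2 gives $h(\eta_t)\le\frac12\rho t|\eta^*-\eta|^2$. For small $t>0$, then, (3.5) implies

$$d\le|\xi-\eta_t|+d_K(\eta_t)\le|\xi-\eta_t|+\frac{\rho t|\eta^*-\eta|^2}{2c_1|\eta_t|}.$$

If $d>0$, differentiation at $t=0$ gives

$$(\xi-\eta)\cdot(\eta^*-\eta)\le\frac{\rho d}{2c_1|\eta|}|\eta^*-\eta|^2\le\tfrac14|\eta^*-\eta|^2.$$

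This is trivial if $d=0$. When $\eta^*$ is a nearest point to $\xi^*\in U$, we may add the symmetric inequality and get $|\eta^*-\eta|\le2|\xi^*-\xi|$. ∎

The last step is the familiar one from Federer's theory of sets of positive reach [7]. We come now to the main theorem.

THEOREM 3.4. *Let $f$ be admissible at $0$. Suppose that $0$ is a stationary point at which $f''$ exists, and that it is nondegenerate. Then for every $\varepsilon\in(0,d_0^2)$, $f$ is equivalent to*

$$m(\xi)=d_K(\xi)^2-\varepsilon|\xi|^2.$$

*If $f$ is finite and continuous near $0$, there is a local homeomorphism $\Psi$ fixing $0$ with $f(\Psi(\xi))=m(\xi)$.*

PROOF. Fix $\lambda>0$ with $4\lambda\rho<\varepsilon$. By Theorem 2.5 and (2.2), it suffices to transform $e_\lambda$ into $m$ by a local homeomorphism of $\mathbf R^n$. This part of the argument does not use (A2).

First we remove the nonsmoothness of $m$ away from $K$. Choose a smooth function $\chi:\mathbf R^n\setminus\{0\}\to[0,1]$, homogeneous of degree $0$ and supported in $U$, that equals $1$ near $\{m\le0\}\setminus\{0\}$. Put

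$$\hat m=\chi m+(1-\chi)|\cdot|^2.$$

This function has a locally Lipschitz gradient away from $0$. Also $\hat m=\kappa m$ for a positive continuous function $\kappa$, homogeneous of degree $0$. The homeomorphism $\xi\mapsto\kappa(\xi)^{1/2}\xi$ thus transforms $m$ into $\hat m$.

We shall apply Lemma 2.6 to $e_\lambda$ and $\hat m$. In view of (3.1), homogeneity and compactness, it is enough to show that

$$(1-s)\nabla h_\lambda(\xi)+s\nabla\hat m(\xi)\ne0\quad\text{for }|\xi|=1,\ 0\le s\le1.\tag{3.6}$$

Write $w=\nabla h_\lambda(\xi)$, $z=\xi-\lambda w$ and $d=d_K(\xi)$. Then $w\in\partial h(z)$ and $|z|\le2$. If $h_\lambda(\xi)\le0$, then $z\in K$ and

$$d^2\le|\xi-z|^2\le-2\lambda h(z)\le\lambda\rho|z|^2<\varepsilon.$$

So $h_\lambda(\xi)\le0$ implies $m(\xi)<0$.

Suppose (3.6) fails. By (3.4), $s>0$. Euler's identity gives $(1-s)h_\lambda(\xi)+s\hat m(\xi)=0$. By the implication just proved, $h_\lambda(\xi)>0$ and $m(\xi)\le0$. Thus $\hat m=m$ near $\xi$. Also $0<d<d_0$, since $h_\lambda\le h\le0$ on $K$.

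Put $\eta=\pi(\xi)$, $\eta'=\eta/(1-d^2)\in K$ and $\tau=\xi-\eta'$. Since $\eta\perp\xi-\eta$, we have

$$\tau\cdot\xi=0,\qquad\tau\cdot(\xi-\eta)=d^2,\qquad|\tau|^2=\frac{d^2}{1-d^2}\le2d^2,\qquad|\eta'|\ge1.$$

Hence $\nabla m(\xi)\cdot\tau=2d^2>0$. We reach a contradiction by showing that $w\cdot\tau>0$ as well.

Inequality (2.4) for $h$, taken at $\eta'$, gives $|\eta'-z|^2\le2|\tau|^2\le4d^2$. So $|z|\ge\frac12$. Next, (3.2) at $z'=\eta'$ gives

$$w\cdot\tau\ge h(z)+\lambda|w|^2-2\rho d^2=h_\lambda(\xi)+\tfrac12|w|\,|\xi-z|-2\rho d^2.$$

Here $h_\lambda(\xi)\ge\max\{h(z),0\}$. By (3.5) and (3.3),

$$w\cdot\tau\ge c_1|z|\big(d_K(z)+|\xi-z|\big)-2\rho d^2\ge\tfrac12c_1d-2\rho d^2>0.$$

This proves (3.6). ∎

Theorem 3.4 uses only the set on which $f''$ is nonpositive. The values of $f''$ are accounted for by the finer notion of equivalence.

THEOREM 3.5. *Let $f$ satisfy the hypotheses of Theorem 3.4. Let $\tilde f$ be admissible and stationary at $0$, with $\tilde f(0)=0$. Then $f$ and $\tilde f$ are tangentially equivalent if and only if $\tilde f''$ exists and equals $f''$.*

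PROOF. When a tangential equivalence is conjugated by the dilations $(x,\alpha)\mapsto(tx,t^2\alpha)$, the resulting mappings and their inverses tend to the identity, uniformly on bounded sets, as $t\downarrow0$. So the dilated epigraphs of $f$ and $\tilde f$ have the same limit.

Conversely, suppose $\tilde f''=f''$. We may use the same $\rho$, $\delta$ and $W$ for both functions, and take $W$ so small that $Z=\{0\}$ for both. The plan is to let the envelope parameter tend to $0$ very slowly.

Choose $t_j\downarrow0$ with $t_{j+1}/t_j\to0$ such that, for both functions, the errors in (3.1) are at most $|x|^2/j$ and $|x|/j$ when $|x|\le t_j$ and $2^{-j-1}\lambda_0\le\mu\le\lambda_0$. Interpolation in logarithmic coordinates gives a smooth nondecreasing function $\kappa$ with $\kappa(t_j)=2^{-j}\lambda_0$ and $t\kappa'(t)/\kappa(t)\to0$ as $t\downarrow0$. Put

$$\sigma(p)=\kappa\big((|x|^4+\alpha^2)^{1/4}\big),\qquad G(p)=e_{\sigma(p)}(x)-\alpha,\qquad H(p)=h_{\sigma(p)}(x)-\alpha.$$

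Then $\sigma\to0$ and $|x|\,|\nabla_x\sigma|=o(\sigma)$ as $p\to0$. By Theorem 2.5, $E$ is tangentially equivalent to $\{G\le0\}\cup\{0\}$. It remains to show that this set is tangentially equivalent to $\{H\le0\}\cup\{0\}$, because the latter set is the same for $f$ and $\tilde f$.

Let $w$ denote $\nabla h_\mu(x)$ evaluated at $\mu=\sigma(p)$. On $\Sigma'=\{GH\le0\}$ we have $|H|\le|G-H|=o(\|p\|^2)$. So (3.4) gives $|w|\ge\frac12c_0\|p\|$ there, for small $p$. By (2.5) and the choice of $\sigma$, both $\nabla_xG$ and $\nabla_xH$ equal $w+o(|w|)$ on $\Sigma'$.

After shrinking $W$, a partition of unity gives a smooth field $V$ that makes an angle of less than $60^\circ$ with both $-\nabla_xG$ and $-\nabla_xH$ on $\Sigma'$. It points into both sets. Along its arcs in $\Sigma'$, one has $-dH/ds\ge c_2\|p\|$ for a constant $c_2>0$.

Take such an arc $\Gamma$ with $\ell(\Gamma)\le1$, starting at a point $p_0$. On it $\|p\|$ stays within a factor $e$ of $\|p_0\|$. So $H$ decreases along it by at least $c_2e^{-2}\|p_0\|^2\ell(\Gamma)$, whereas $|H|=o(\|p_0\|^2)$ throughout. Thus $\ell(\Gamma)=o(1)$ as $p_0\to0$. If $W$ is small, no arc in $\Sigma'$ can reach $\ell(\Gamma)=1$, and Lemma 2.4 applies. ∎

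Some regularity such as (A1) is needed in these theorems. The function $x^2+x^3\sin(1/x^2)$ is Lipschitz near $0$ and has $f''(\xi)=2\xi^2$, but its local maximizers accumulate at $0$. The homeomorphism cannot in general be bi-Lipschitz either, since $|x|$ has a quadratic normal form.

The passage from graphs to epigraphs is also unavoidable. On $\mathbf R^2_+$ consider the two functions $x_2^2-x_1x_2\pm x_1^3$. They have the same nondegenerate $f''$, so their epigraphs are equivalent. But one of them is nonnegative on the boundary of the quadrant and the other changes sign there. No single change of variables can therefore transform one into the other.

**4. Application to the models of nonlinear programming.** Now let $f=g\circ F$, where $F:\mathbf R^n\to\mathbf R^l$ is of class $\mathscr C^2$ and $g$ is proper, lower semicontinuous and convex, with effective domain $D$. The feasible set is $C=F^{-1}(D)$. The *basic constraint qualification* of [23] holds at $\bar x\in C$ if

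$$y\in N_D(F(\bar x)),\quad y\nabla F(\bar x)=0\quad\Longrightarrow\quad y=0.\tag{4.1}$$

PROPOSITION 4.1. *Under (4.1), $f$ satisfies (A1) around $\bar x$. The point $\bar x$ is stationary if and only if the multiplier set*

$$Y=\{y\in\partial g(F(\bar x))\mid y\nabla F(\bar x)=0\}$$

*is nonempty. If $D$ has nonempty interior, (A2) holds as well.*

PROOF. There is a constant $\kappa$ such that

$$|y|\le\kappa\big(\beta+|y\nabla F(z)|\big)\tag{4.2}$$

whenever $z$ is near $\bar x$ and $(y,-\beta)\in N_{\operatorname{epi}g}(F(z),\zeta)$. Otherwise there would be such data with $z_j\to\bar x$, $|y_j|=1$, $\beta_j\to0$ and $y_j\nabla F(z_j)\to0$. For $u\in D$ we have $y_j\cdot(u-F(z_j))\le\beta_j(g(u)-\zeta_j)$, and the $\zeta_j$ are bounded below. A cluster point of the $y_j$ would then violate (4.1).

By (4.2) the chain rule for normal cones [24, Theorem 6.14] applies. It shows that $N_E(z,\zeta)$ consists of the vectors $(y\nabla F(z),-\beta)$ with $(y,-\beta)$ as above. This gives the description of stationarity. It also gives (2.1), through (4.2), Taylor's formula and the inequality $y\cdot(F(z')-F(z))\le\beta(\zeta'-\zeta)$.

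A line in $N_E(\bar x,f(\bar x))$ is horizontal. It would yield $y,y'\in N_D(F(\bar x))$ with $y\nabla F(\bar x)=-y'\nabla F(\bar x)\ne0$. By (4.1), $y'=-y$, which is impossible if $D$ has interior. ∎

To treat equality constraints, let $L$ be the affine hull of $D$ and $L_0$ the parallel subspace. Since $L_0^\perp\subset N_D(F(\bar x))$, condition (4.1) makes $F$ transversal to $L$. So $M=F^{-1}(L)$ is a $\mathscr C^2$ manifold near $\bar x$ that contains $C$. Its tangent space is

$$T=\{\xi\mid\nabla F(\bar x)\xi\in L_0\}.$$

In an ordinary nonlinear program, $M$ is the manifold defined by the equality constraints.

THEOREM 4.2. *Suppose that (4.1) holds, that $Y\ne\emptyset$, and that $f''$ exists at $\bar x$, as it does whenever $g$ is piecewise linear-quadratic. Suppose that $\bar x$ is nondegenerate. Then $K\subset T$. For every sufficiently small $\varepsilon>0$ there is a homeomorphism $(\xi,\alpha)\mapsto(\Phi_\alpha(\xi),\alpha)$, from a neighborhood of $(0,0)$ in $T\times\mathbf R$ onto a neighborhood of $(\bar x,0)$ in $M\times\mathbf R$, such that $\Phi_0(0)=\bar x$ and*

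$$f(\Phi_\alpha(\xi))\le f(\bar x)+\alpha\quad\Longleftrightarrow\quad d_K(\xi)^2-\varepsilon|\xi|^2\le\alpha.$$

*If $g$ is finite, there is a local homeomorphism $\Psi$ of $\mathbf R^n$ with $\Psi(0)=\bar x$ and*

$$f(\Psi(\xi))=f(\bar x)+d_K(\xi)^2-\varepsilon|\xi|^2.$$

PROOF. The existence of $f''$ in the piecewise linear-quadratic case is [22, Theorem 4.5].

Parametrize $M$ over $T$ by a $\mathscr C^2$ mapping $\psi(\xi)=\bar x+\xi+O(|\xi|^2)$. Then $f\circ\psi$ is composed of $g$ and a mapping into $L$, and relative to $L$ the set $D$ has interior.

This representation satisfies (4.1). Indeed, suppose $y\in L_0\cap N_D(F(\bar x))$ and $y\nabla F(\bar x)$ vanishes on $T$. Then $y\nabla F(\bar x)=y'\nabla F(\bar x)$ for some $y'\in L_0^\perp$. Condition (4.1), applied to $y-y'$, gives $y=y'$, so $y=0$. By Proposition 4.1, $f\circ\psi$ is admissible.

The bound $f(x)\ge f(\bar x)-\frac12\rho|x-\bar x|^2$ shows that $0$ is stationary for $f\circ\psi$. Since $f=\infty$ off $M$, the dilated epigraphs of $f$ and $f\circ\psi$ have the same limit. Thus $f''=\infty$ off $T$, and $(f\circ\psi)''$ is the restriction of $f''$ to $T$. It has the same stationary points and the same cone $K$. Theorem 3.4 now applies. ∎

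The theorem also covers other outer functions for which $f''$ is known to exist; see Mohammadi and Sarabi [17].

For piecewise linear-quadratic $g$ the cone $K$ is explicit. Put $H_y=\nabla^2(yF)(\bar x)$, and let

$$\Xi=\{\xi\mid g'(F(\bar x);\nabla F(\bar x)\xi)\le0\}$$

be the critical cone. For $\xi\in\Xi$, let $\gamma(\xi)$ be the right second derivative of $t\mapsto g(F(\bar x)+t\nabla F(\bar x)\xi)$ at $t=0$. By [23, Theorem 3.3], $Y$ is a polytope, $\Xi$ is polyhedral, and

$$f''(\xi)=\gamma(\xi)+\max_{y\in Y}\xi\cdot H_y\xi\quad\text{for }\xi\in\Xi,\qquad f''(\xi)=\infty\quad\text{for }\xi\notin\Xi.\tag{4.3}$$

Hence

$$K=\{\xi\in\Xi\mid\gamma(\xi)+\xi\cdot H_y\xi\le0\text{ for all }y\in Y\}.$$

When $g$ is piecewise linear, $\gamma=0$. That case includes problem $(P_1)$ of [23], which has a max-type objective, interval constraints and an abstract polyhedral constraint.

PROPOSITION 4.3. *Let $g$ be piecewise linear-quadratic, and suppose that (4.1) holds and $Y\ne\emptyset$.*

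(a) *If $g$ is piecewise linear, $\bar x$ is nondegenerate if and only if there is no pair $\xi\in K\setminus\{0\}$, $y\in Y$ with $-H_y\xi\in N_\Xi(\xi)$.*

(b) *The point $\bar x$ is nondegenerate for $f+\frac12\theta|\cdot-\bar x|^2$ for all but finitely many $\theta\in\mathbf R$.*

PROOF. In (a), formula (4.3) shows that $\partial h(\xi)$ is the union of the sets $H_y\xi+N_\Xi(\xi)$ over the vectors $y$ that attain the maximum. The relation $-H_y\xi\in N_\Xi(\xi)$ forces $\xi\cdot H_y\xi=0$. Such a $y$ attains the maximum exactly when $\xi\in K$.

In (b), suppose a unit vector $\xi$ is stationary for $h+\frac12\theta|\cdot|^2$. Then $h(\xi)=-\theta/2$ by homogeneity, and $\xi$ is stationary for the restriction of $h$ to the unit sphere. That restriction is lower semicontinuous and semialgebraic, so it has only finitely many stationary values [5]. ∎

Nondegeneracy is therefore typical, however badly linear independence and strict complementarity may fail. Conditions of this kind are known in sensitivity analysis, where they characterize upper Lipschitz behavior of isolated solutions; see Levy [15].

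Two special cases deserve mention. Under the sufficient condition of [23] one has $K=\{0\}$, and nondegeneracy is automatic. The problem is then equivalent to minimizing $|\xi|^2$ on $T$, and its small level sets around $\bar x$ are topological balls. Next, suppose a system of $\mathscr C^2$ inequalities $f_i\le0$ violates the Mangasarian–Fromovitz condition at a solution $\bar x$. Then $\bar x$ is stationary for $\max_if_i$. If it is nondegenerate for that function, the solution set is locally homeomorphic to the cone $\{d_K^2\le\varepsilon|\cdot|^2\}$.

We turn to the global consequences. Homology is taken with coefficients in a field, and $b_k$ and $\tilde b_k$ denote ordinary and reduced Betti numbers, with $\tilde b_{-1}(\emptyset)=1$. Let $S$ be the unit sphere. Motion along the segment from $\xi$ to $\pi(\xi)$ deforms $\{m\le0\}\setminus\{0\}$ onto $K\setminus\{0\}$. The critical groups of the normal form are therefore

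$$H_k\big(\{m\le0\},\{m\le0\}\setminus\{0\}\big)\cong\tilde H_{k-1}(K\cap S).\tag{4.4}$$

COROLLARY 4.4. *Let $g$ be piecewise linear-quadratic. Suppose that $C$ is nonempty and compact, that (4.1) holds throughout $C$, and that every stationary point $x$ is nondegenerate, with cone $K_x$. Then there are finitely many stationary points, and*

$$\sum_x\sum_{k\ge0}\tilde b_{k-1}(K_x\cap S)\,t^k=\sum_{k\ge0}b_k(C)\,t^k+(1+t)Q(t)$$

*for a polynomial $Q$ with nonnegative integer coefficients.*

PROOF. The function $f$ is continuous on $C$. By compactness, (2.1) holds with a single $\rho$ for all $z,z'\in C$, distant pairs being covered by enlarging $\rho$. The stationary points are isolated and form a compact set, so they are finite in number.

Define $e_\mu$ by minimizing over all of $C$, and fix $a>\max_Cf$. Where $e_\mu(x)<a+1$, every minimizer $z$ satisfies $|x-z|^2\le2\mu(a+1-\min f)$. So for small $\lambda$ and $\mu\le\lambda$, the proof of Lemma 2.3 applies on that set. In particular $e_\lambda$ has a locally Lipschitz gradient around the compact set $A=\{e_\lambda\le a\}$, and its stationary points there are those of $f$.

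The inclusion $C\subset A$ has homotopy inverse $P_\lambda$. Indeed, the segment from $x\in A$ to $P_\lambda(x)$ stays in $A$, and on $C$ the mappings $P_\mu$ join $P_\lambda$ to the identity. For small $\lambda$, the part of the proof of Theorem 3.4 that does not use (A2) shows that the critical groups of $e_\lambda$ are given by (4.4). The formula is now the classical Morse relation [16, Chapter 8] for $e_\lambda$ on $A$. ∎

For instance, if $C$ is connected and each nonempty $K_x\cap S$ is connected, such a problem has exactly one local minimizer.

A single index, like that of Kojima [11] for strongly stable points, cannot describe these stationary points. For an integer $j$ with $1\le j\le n-1$, consider the problem

$$\text{minimize }\ (x_1+\cdots+x_n)^2-(j+\tfrac12)|x|^2+q(x)\ \text{ over }\mathbf R^n_+,$$

where $q$ is any $\mathscr C^2$ function that is $o(|x|^2)$. A nonzero stationary point of $h$ would need to have exactly $j+\frac12$ positive coordinates, so the origin is nondegenerate. The cone $K$ meets the unit simplex in the set where $|\xi|^2\ge1/(j+\frac12)$. Radial retraction from the barycenters of the larger faces deforms this set onto the $(j-1)$-skeleton. The group (4.4) in degree $j$ thus has rank $\binom{n-1}{j}$, whereas a nonsingular quadratic form always gives total rank $1$.

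Homotopy information has been obtained before in nonsmooth settings. Fu [8] treats functions on sets of positive reach, under a nondegeneracy condition that attaches a single cell at each critical point. Corvellec and Hantoute [6] prove the stability of critical groups of continuous functions. Theorem 4.2 differs in giving a homeomorphism onto a model that is computed from the data.

**5. Refinements of the nondegeneracy condition.** We show first that nondegeneracy cannot be weakened if only second-order information is to be used. The method follows the converse of Bochnak and Łojasiewicz [4] to the Kuiper–Kuo theorem. Call a $\mathscr C^2$ function *negligible* if it vanishes at $0$ together with its first and second derivatives.

THEOREM 5.1. *Let $f$ be admissible and stationary at $0$, and suppose $f''$ exists. The following are equivalent.*

(a) *The stationary point $0$ is nondegenerate.*

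(b) *For every negligible $q$, the function $f+q$ is tangentially equivalent to $f$.*

(c) *For every negligible $q$, the function $f+q$ is equivalent to $f$.*

PROOF. Since $(f+q)''=f''$, Theorem 3.5 shows that (a) implies (b). Clearly (b) implies (c). Suppose now that (a) fails.

Call a boundary point $(x,0)$ of an epigraph *essential* if the slice $\Lambda$ of the epigraph at height $0$ has $H_*(\Lambda,\Lambda\setminus\{x\})\ne0$. Equivalences preserve essential points. We shall construct negligible functions $q_0$ and $q_1$ such that essential points accumulate at the origin for $f+q_1$ but not for $f+q_0$. Put $\lambda=\lambda_0/4$.

*Construction of $q_0$.* Take $q_0(x)=|x|^4(a+b\cdot x)$ with $(a,b)\in\mathbf R^{n+1}$. Suppose a small $x\ne0$ is stationary for $f+q_0$ with value $0$. Then $q_0(x)=-f(x)$ and $\nabla q_0(x)=-v$ for a small $v\in\partial f(x)$. These equations determine $(a,b)$ as a smooth function of $(x,f(x),v)$. By Lemma 2.3,

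$$(x,f(x),v)=\big(P_\lambda(u),\ e_\lambda(u)-\tfrac12\lambda|w_\lambda(u)|^2,\ w_\lambda(u)\big)\quad\text{for }u=x+\lambda v.$$

So $(a,b)$ lies in a locally Lipschitz image of an open subset of $\mathbf R^n$, which is a null set in $\mathbf R^{n+1}$. Choose $(a,b)$ outside it. Then (2.6) can be satisfied for $f+q_0$ at every boundary point $(x,0)\ne0$ near the origin. The slice $\Lambda$ is locally homeomorphic to a half-space with $x$ on its boundary, so the point is not essential.

*Construction of $q_1$.* Let $\xi$ be a unit stationary point of $h$. Then $\nabla h_\lambda(\xi)=0$ and $h_\lambda(\xi)=0$. Put $t_j=4^{-j}$. By Rademacher's theorem there are points $u_j=t_j\xi+o(t_j)$ at which $P_\lambda$ is differentiable. Let $x_j=P_\lambda(u_j)$ and $v_j=w_\lambda(u_j)$. By (3.1),

$$x_j=t_j\xi+o(t_j),\qquad v_j=o(t_j),\qquad f(x_j)=o(t_j^2).\tag{5.1}$$

Choose $\theta_j\uparrow1$ with $I-\theta_j\nabla P_\lambda(u_j)$ nonsingular, and put

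$$k_j(x)=-f(x_j)-v_j\cdot(x-x_j)+\frac{1-\theta_j}{2\lambda}|x-x_j|^2.$$

For large $j$, the function $f+k_j$ is admissible at $x_j$ with constant $2\rho$, and it is stationary there with value $0$. Completing the square shows that its proximal point at $x_j+y$, for the parameter $\lambda/\theta_j$ and small $y$, is $P_\lambda(u_j+\theta_jy)$. The gradient of its envelope is therefore $A_jy+o(|y|)$, where

$$A_j=(\theta_j/\lambda)\big(I-\theta_j\nabla P_\lambda(u_j)\big).$$

This matrix is nonsingular, and it is symmetric because it is the derivative of a gradient. By Theorem 2.5 and Lemma 2.6, $f+k_j$ is equivalent at $x_j$ to $\frac12y\cdot A_jy$. The cone $\{y\cdot A_jy\le0\}$ has nonzero local homology at its vertex, in degree equal to the index of $A_j$. So $(x_j,0)$ is essential for $f+k_j$.

Let $\chi$ be smooth, equal to $1$ near $0$, and supported in the ball of radius $\frac14$. Put

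$$q_1(x)=\sum_{j\ge j_0}\chi\big((x-x_j)/t_j\big)\,k_j(x).$$

For large $j_0$ the supports are disjoint. By (5.1), the $j$th term and its first and second derivatives are uniformly $o(t_j^2)$, $o(t_j)$ and $o(1)$. So $q_1$ is negligible, and all the points $(x_j,0)$ are essential for $f+q_1$. Thus $f+q_0$ and $f+q_1$ are not equivalent, and (c) fails. ∎

Adding $q$ keeps a problem in the class (1.1). Applied on the manifold $M$, Theorem 5.1 therefore shows that under (4.1) the second-order data of such a problem determine its type exactly when the point is nondegenerate.

At degenerate points Theorem 2.5 is still available, and it tells how many further derivatives suffice. We assume that the equality constraints have been eliminated as in §4.

THEOREM 5.2. *Let $f=g\circ F$, where $g$ is convex and piecewise linear-quadratic and $\operatorname{int}D\ne\emptyset$. Let $0$ be a stationary point satisfying (4.1). Suppose that for some $c>0$ and some integer $k\ge1$,*

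$$|v|\ge c|x|^k\quad\text{for all }x\text{ near }0\text{ and all }v\in\partial f(x).\tag{5.2}$$

*Then $g\circ\tilde F$ is equivalent to $f$ for every $\mathscr C^2$ mapping $\tilde F=F+o(|x|^{2k})$. If $F$ is analytic and the stationary point is isolated, (5.2) holds for some $k$.*

PROOF. The function $\tilde f=g\circ\tilde F$ also satisfies (4.1) and is stationary at $0$. By Robinson's stability theorem [20], the distance from a point $z$ near $0$ to $\tilde F^{-1}(D)$ is at most a constant times $\operatorname{dist}(\tilde F(z),D)$. Moreover $g$ is Lipschitz on bounded subsets of $D$. So each small $z\in C$ has a companion $\tilde z$ with

$$|\tilde z-z|+|\tilde f(\tilde z)-f(z)|=o(|z|^{2k}).$$

Fix a small $\lambda$. Apply this to $z=P_\lambda(x)$, and then exchange the roles of the two functions. It follows that $\Delta=\tilde e_\lambda-e_\lambda$ is $o(|x|^{2k})$.

The gradient of $\Delta$ is Lipschitz, with some modulus $\kappa$. Hence for $0<t\le|x|$,

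$$|\nabla\Delta(x)|\le\frac2t\sup_{|x'-x|\le t}|\Delta(x')|+\kappa t.$$

Taking $t=\theta|x|^k$ with $\theta$ arbitrarily small gives $\nabla\Delta=o(|x|^k)$. On the other hand, (5.2) gives $|w_\lambda(x)|\ge c|x-\lambda w_\lambda(x)|^k$, and therefore $|\nabla e_\lambda(x)|\ge c'|x|^k$ for some $c'>0$. Lemma 2.6 applies to $e_\lambda$ and $\tilde e_\lambda$, and Theorem 2.5 gives the equivalence.

If $F$ is analytic, (4.2) shows that the graph of $\partial f$ meets a small closed ball around $(0,0)$ in a compact subanalytic set. If the stationary point is isolated, $v$ vanishes on that set only where $x$ does. The Łojasiewicz inequality [3, Theorem 6.4] then gives (5.2). ∎

For a smooth unconstrained function satisfying (5.2), the Kuiper–Kuo theorem needs derivatives only up to order $k+1$. In the class (1.1) the order $2k$ cannot be lowered, at least for even $k$. On $\mathbf R^2$ let

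$$f_a(x)=\max\big\{x_1|x|^k,\ \ a|x|^{2k}-(x_1+2|x|^k)^2\big\}.$$

With $s=x_1/|x|^k$, this equals $|x|^{2k}\max\{s,\ a-(s+2)^2\}$. For $a=-3$ it reduces to $x_1|x|^k$, which satisfies (5.2) and is nonpositive exactly on a half-plane. For $a=1$, the set $\{f_a\le0\}\setminus\{0\}$ is given by $s\le-3$ or $-1\le s\le0$, and it has three branches at the origin. The two functions are not equivalent, although their polynomial data agree through order $2k-1$.

The orders $k+1$ and $2k$ coincide only for $k=1$, which is the second-order case treated in §3.
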